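\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\tp}{^{\intercal}}

\title{Deep Learning Representations of Noisy GAN-data \\ are Gaussian Mixtures up to a Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the whole law of the Gram matrix of GAN-data with that of a Gaussian mixture. Consider $n$ independent $L$-Lipschitz images of Gaussian vectors in $\R^p$, from a bounded number of classes, observed in isotropic Gaussian noise of variance $\sigma^2$. Let $n$ and $p$ grow proportionally, with $nL^4/(\sigma^4(p-n))$ tending to a limit smaller than one. We prove that a rotation of $\R^p$ brings these data within mean square distance $\cO(1)$ per point of a sample from the Gaussian mixture with the same means and covariances, and that the two Gram matrices are at relative entropy $\cO(n)$. For centered classes of latent dimension $d$ the relative entropy is $\cO(d^2/n)$, so that \textit{no} function of the Gram matrix separates the two models when $d=o(\sqrt n)$. These rates are optimal. If the noise is put on the Gram matrix instead, the result for centered classes holds for every aspect ratio, up to a threshold which we show to be exact. As an application, we establish a universal phase in extensive-rank matrix denoising.
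\end{abstract}

\section{Introduction}
Many learning methods see their data $X=[x_1,\ldots,x_n]\in\R^{p\times n}$ only through the Gram matrix $G=X\tp X/p$. This is true of the usual kernel methods, of nearest neighbors, of spectral clustering, and of fully connected networks trained by gradient descent from a Gaussian initialization. What such methods can extract from a representation is therefore decided by the law of $G$.

Seddik, Louart, Tamaazousti and Couillet~\cite{SLTC20} studied this question for \textit{GAN-data}, that is, for Lipschitz images of Gaussian vectors. They found that the deterministic equivalent of the resolvent of $G$ involves only the means and covariances of the classes, and they proposed these two moments as the sufficient statistics of a representation. The spectral side of their result has since been taken much further, with local laws~\cite{FMPW26,MM26} and the Tracy--Widom law~\cite{CL26} under concentration of quadratic forms. For empirical risk minimization, Gaussian equivalence holds when the relevant projections of the data are Gaussian~\cite{MS22} and may fail otherwise~\cite{YLTL26}. Each of these works treats a particular family of observables. Sufficiency is a statement about all observables, and a resolvent says little about the joint law of $n^2$ entries.

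The whole law of $G$ has been understood in two other situations. When $p\gg n^3$, a centered and rescaled Wishart matrix is close in total variation to a Gaussian Wigner matrix~\cite{JL15,BDER16}. This extends to independent log-concave entries up to logarithms~\cite{BG18}, and there are Wasserstein versions~\cite{FK22,Mik22}. These results need no added noise, but the total variation approximation is false for $n\gg p^{1/3}$, even for Gaussian data. When $n$ and $p$ are proportional, a weak spike of \textit{fixed} rank is contiguous to pure noise~\cite{OMH13,PWBM18,BM18}. For a signal of rank proportional to $n$ with independent entries, Barbier, Camilli, Ko and Okajima~\cite{BCKO25} predicted a phase in which the mutual information does not depend on the law of the entries, and Semerjian~\cite{Sem24} found such universality for polynomial estimators.

In this article we bound the Wasserstein distance and the relative entropy between the Gram matrix of GAN-data and that of the matching Gaussian mixture, in the proportional regime. The generators are arbitrary Lipschitz maps, and the classes may have different covariances. For data of latent dimension $d$, the data matrix can be at relative entropy of order $nd$ from its Gaussian counterpart. We show that, for centered classes, at most $\cO(d^2/n)$ of it survives in the Gram matrix. Arbitrary class means add $\cO(n)$.

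The result requires some noise, on the data or on the Gram matrix. Its level can be an arbitrarily small constant if $n/p$ is a small constant. Such a condition cannot be avoided. With noise on the Gram matrix, our bound holds exactly up to the Baik--Ben~Arous--P\'ech\'e (BBP) threshold~\cite{BBP05} of a single direction of variance $L^2$, and a constant factor above this threshold the relative entropy can be of order $n^2$.

The proof interpolates between the two models and bounds the speed of the interpolation with Stein kernels, in the spirit of~\cite{LNP15}. The direct bound is too large by a factor $n$ or more. We gain this factor by integrating by parts repeatedly along self-avoiding walks on the set of samples. Walk expansions by integration by parts go back to~\cite{BFS82}, and cycle expansions of likelihood ratios to~\cite{ALR87,BM18}. The use of orthogonal polynomials of the noise to bound a correlation comes from work on low-degree estimation~\cite{SW25}.

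Section~\ref{sec:basic} collects the properties of GAN-data that we need. Section~\ref{sec:main} states the main results, Section~\ref{sec:appli} applies them, and Section~\ref{sec:concl} lists what remains open. Complete proofs of the results of Section~\ref{sec:main} are in the Appendix.

\textit{Notation:} We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathsf D\varphi$ for a Jacobian matrix. Symmetric matrices carry the Euclidean norm $|A|=\|A\|_F/\sqrt2$. For random elements $A$ and $B$, $\Wass(A,B)$, $\KL(A\,\|\,B)$ and $\TV(A,B)$ are the quadratic Wasserstein distance, relative entropy and total variation distance between their laws.

\section{Basic notions of GAN-vectors}\label{sec:basic}

We use freely the Gaussian Poincar\'e, logarithmic Sobolev and concentration inequalities~\cite{BGL14}, and the basic calculus of the Ornstein--Uhlenbeck semigroup $(P_t)$~\cite{NP12}.

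\begin{definition}[GAN-vector]
Let $L>0$ and $d\geq1$. A random vector $u\in\R^p$ with covariance $\Sigma$ is an $(L,d)$-GAN-vector if $\tr\Sigma\leq L^2d$ and $u=\varphi(z)$, where $z$ is a standard Gaussian vector of any finite dimension and $\varphi$ is $L$-Lipschitz.
\end{definition}

By the Poincar\'e inequality $\|\Sigma\|\leq L^2$, and one may always take $d=\min(p,\dim z)$. A generator followed by a representation network produces such a vector~\cite[Section 3.1]{SLTC20}. The uniform law on a cube and all strongly log-concave laws are further examples.

\begin{proposition}[Integration by parts]\label{prop:ibp}
Let $c=c(z)$ be centered and square integrable, and put $\zeta[c]=\int_0^\infty\nabla P_tc\,dt$. Then $\E[c\,h]=\E[\zeta[c]\tp\nabla h]$ for every $h$ in the Gaussian Sobolev space $H^1$, and
\begin{equation}\label{eq:chaos}
\E\|\zeta[c]\|^2+\E\|\mathsf D\zeta[c]\|_F^2=\E c^2.
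\end{equation}
If $u=\varphi(z)$ is a centered $(L,d)$-GAN-vector, then
\begin{equation}\label{eq:joint}
\E\big[\|\zeta[c]\|^2\|u\|^2\big]\leq16L^2d\;\E c^2 .
\end{equation}
\end{proposition}
\begin{proof}
The first two claims are classical. On the Wiener chaos of order $j$ one has $\zeta[c]=\nabla c/j$, and the two terms in~\eqref{eq:chaos} are the fractions $1/j$ and $(j-1)/j$ of $\E c^2$.

By concentration, $\|u\|\leq L\sqrt d+LZ$ with $Z\geq0$ and $\Prob(Z>t)\leq e^{-t^2/2}$. Hence $\E\exp(\|u\|^2/8L^2)\leq2e^{d/4}$. With $\zeta=\zeta[c]$, the entropy inequality gives
\[
\frac{\E[\|\zeta\|^2\|u\|^2]}{8L^2}\leq\operatorname{Ent}(\|\zeta\|^2)+\Big(\frac d4+\log2\Big)\E\|\zeta\|^2 .
\]
The logarithmic Sobolev inequality bounds the entropy by $2\E\|\mathsf D\zeta\|_F^2$, and~\eqref{eq:joint} follows from~\eqref{eq:chaos}.
\end{proof}

The next proposition recalls the usual Stein kernel of a Gaussian functional~\cite{NP12}. It adds that its traces concentrate, although $\varphi$ need not have a second derivative.

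\begin{proposition}[Stein kernel]\label{prop:stein}
Let $u=\varphi(z)$ be a centered $(L,d)$-GAN-vector. There is a $p\times p$ matrix $\tau=\tau(z)$ with $\|\tau\|\leq L^2$ and $\E\tau=\Sigma$ such that $\E[u\,h(u)]=\E[\tau\nabla h(u)]$ for every $C^1$ function $h$ with polynomially bounded gradient. For every deterministic matrix $A$,
\begin{equation}\label{eq:var}
\Var(u\tp Au)\leq4L^4d\,\|A\|^2,\qquad \Var(\tr A\tau)\leq18L^4d\,\|A\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $K=\int_0^\infty e^{-t}P_t(\mathsf D\varphi)\,dt$. Its rows are the $\zeta[\varphi_\alpha]\tp$. We have $\|K\|\leq L$ and, by~\eqref{eq:chaos}, $\E\|K\|_F^2\leq L^2d$. By Proposition~\ref{prop:ibp}, $\tau=K\,\mathsf D\varphi\tp$ satisfies the identity, and linear $h$ give $\E\tau=\Sigma$. The Poincar\'e inequality gives $\Var(u\tp Au)\leq L^2\E\|(A+A\tp)u\|^2$, which is the first bound in~\eqref{eq:var}.

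For a fixed vector $v$, Mehler's formula gives
\[
\mathsf D(K\tp v)(z)=\int_0^\infty\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\,\E_g\Big[\mathsf D\varphi\big(e^{-t}z+\sqrt{1-e^{-2t}}\,g\big)\tp v\,g\tp\Big]dt .
\]
The coordinates of the Gaussian vector $g$ are orthonormal in $L^2$, so by Bessel's inequality the expectation has Frobenius norm at most $L\|v\|$. Thus $\|\mathsf D(K\tp v)(z)\|_F\leq L\|v\|$ for all $z$ and $v$. The field $w=K\tp Au$ therefore satisfies
\[
\|w\|\leq L\|A\|\|u\|,\qquad\|\mathsf Dw\|_F\leq L\|A\|(\|u\|+\|K\|_F).
\]
Its Gaussian divergence $\delta(w)=z\tp w-\operatorname{div}w$ obeys $\E\delta(w)^2\leq\E\|w\|^2+\E\|\mathsf Dw\|_F^2\leq5L^4d\|A\|^2$. Since $\delta(\zeta[\varphi_\alpha])=\varphi_\alpha$, the product rule gives $\tr A\tp\tau=u\tp Au-\delta(w)$. We conclude with $(2+\sqrt5)^2\leq18$.
\end{proof}

\section{Main Results}\label{sec:main}
\subsection{Mixture of GAN-vectors}\label{sec:model}
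Let $u_1,\ldots,u_n\in\R^p$ be independent $(L,d)$-GAN-vectors with means $m_i$ and covariances $\Sigma_i$. Each may have its own generator. Let $\tilde u_i\sim\mathcal N(m_i,\Sigma_i)$ be independent, and let $U$ and $\tilde U$ be the $p\times n$ matrices with these columns. With $N$ and $\tilde N$ matrices of independent standard Gaussian entries, independent of $U$ and $\tilde U$, we set
\[
X=U+\sigma N,\qquad\tilde X=\tilde U+\sigma\tilde N,\qquad G=\frac1pX\tp X,\qquad\tilde G=\frac1p\tilde X\tp\tilde X .
\]
Let $\Pi$ be an orthogonal projector, of rank $k$, whose range contains all the $m_i$, and put
\[
\kappa=\sum_{i=1}^n\tr(\Pi\Sigma_i)\leq knL^2 .
\]
One can take $k$ at most the number of classes, and $k=\kappa=0$ for centered data. The norms of the means are not restricted.

\begin{assumption}\label{ass}
For a fixed $\theta_0\in(0,1)$, we have $p>n+k+4\sqrt n$ and
\[
\theta:=\frac{nL^4}{\sigma^4\,(p-n-k-4\sqrt n)}\leq\theta_0 .
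\]
\end{assumption}

\subsection{The Law of the Gram Matrix}

\begin{theorem}[Noise on the data]\label{thm:data}
Under Assumption~\ref{ass}, there are a coupling of $X$ and $\tilde X$ and a random orthogonal matrix $O$ with $O\Pi=\Pi$ such that
\begin{equation}\label{eq:coupling}
\E\|X-O\tilde X\|_F^2\leq C\sigma^2\,\frac{\theta^2d^2}{n}+4\kappa .
\end{equation}
Moreover,
\begin{equation}\label{eq:kl}
\KL(G\,\|\,\tilde G)+\KL(\tilde G\,\|\,G)\leq C\Big(\frac{\theta^2d^2}{n}+\frac{\kappa}{\sigma^2}\Big).
\end{equation}
The constant $C$ depends only on $\theta_0$.
\end{theorem}

Suppose that $L,\sigma,k$ are fixed and $p/n$ converges. Since we may take $d\leq p$, both bounds are $\cO(n)$. After one rotation, which depends on the sample and fixes the class means, each point is thus at distance $\cO(1)$ on average from a point of the Gaussian mixture. Without the rotation this distance is in general of order $\sqrt d$.

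The second theorem leaves the data untouched and observes their inner products with a finite precision $s$. It puts no constraint on $p/n$. Let $W$ be symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it, and independent of the data. Set
\[
Y=U\tp U+sW,\qquad\tilde Y=\tilde U\tp\tilde U+sW,
\]
and let $Y^\circ,\tilde Y^\circ$ be the off-diagonal parts.

\begin{theorem}[Noise on the Gram matrix]\label{thm:gram}
Suppose that the $u_i$ are centered and that $\theta:=nL^4/s^2\leq\theta_0<1$. Then, with $C$ depending only on $\theta_0$,
\begin{align*}
s^{-2}\Wass^2(Y,\tilde Y)+\KL(Y\,\|\,\tilde Y)&\leq C\,\theta^2d^2/n,\\
s^{-2}\Wass^2(Y^\circ,\tilde Y^\circ)+\KL(Y^\circ\,\|\,\tilde Y^\circ)&\leq C\,\theta^3d^2/n .
\end{align*}
\end{theorem}

For isotropic data the inner products fluctuate on the scale $\sqrt p$. If $s$ is a small constant times $\sqrt p$, the second bound is $\cO(n^2/p)$ for all $n$ up to a constant times $p$. This is $\cO(1/p)$ per entry, which is the rate in the entropic central limit theorem for a single inner product.

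\begin{proof}[Sketch of proof]
We interpolate between $\tilde U$ and $U$ and differentiate the mean of a function $F$ of the Gram matrix. The derivative is a sum over walks $(a_0,a_1,a_2)$ in $[n]$, each step carrying one derivative of $F$, and the weight of a walk is linear in its last sample. If that sample occurs nowhere else, its Stein identity extends the walk by one step. We continue until the walk meets itself. Its weight is then centered, so Proposition~\ref{prop:ibp} starts a second walk, which we also continue until it meets a visited sample. The resulting graphs have $r$ edges and only $r-1$ vertices. The noise bounds the $r$th derivatives of $F$ in square sum, and graphs with $r$ edges contribute $\theta^rd^2/n$ to the squared speed, up to a power of $r$. Noise on the data acts as noise of variance about $\sigma^4(p-n)$ on the Gram matrix, through the directions orthogonal to all the samples. The full proof is in Appendix~\ref{app:main}.
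\end{proof}

\subsection{Optimality of the Rates and of the Threshold}
Let $\xi$ be a Lipschitz function of a standard Gaussian variable, with mean $0$ and variance $1$. In the \textit{product model}, the first $d\leq p$ coordinates of each $u_i$ are independent copies of $\xi$ and the others vanish.

\begin{proposition}[Rates]\label{prop:rates}
Fix $\xi$ and $\sigma$. There is $c>0$ such that the following holds in the product model for large $p$ and $2\leq n\leq p$.
\begin{enumerate}
\item If $\E\xi^4\neq3$, then $\KL(G\,\|\,\tilde G)\geq c\,nd^2/p^2$, and $\E\|X-O\tilde X\|_F^2\geq c\,nd^2/p^2$ for every coupling and every random orthogonal $O$. If $nd^2/p^2\to\infty$, then $\TV(G,\tilde G)\to1$.
\item If $\E\xi^3\neq0$ and $s=\sigma\sqrt p$, then $s^{-2}\Wass^2(Y^\circ,\tilde Y^\circ)\geq c\,n^2d^2/p^3$. If $n^2d^2/p^3\to\infty$, then $\TV(Y^\circ,\tilde Y^\circ)\to1$.
\end{enumerate}
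\end{proposition}

Here $\theta$ is of order $n/p$, so these orders match those of the theorems for all $n$ and $d$. In particular, $d=o(\sqrt n)$ is the exact condition for indistinguishability in the proportional regime.

\begin{proposition}[Threshold]\label{prop:threshold}
Let $n\to\infty$.
\begin{enumerate}
\item Fix $L$ and $\theta=nL^4/s^2>1$. There are i.i.d.\ centered $(L,1)$-GAN-vectors for which $\TV(Y,\tilde Y)\to1$ and $\KL(Y\,\|\,\tilde Y)\geq cn$, with $c>0$. The same holds for $G$ and $\tilde G$ if $\sigma$ is fixed and $nL^4/(\sigma^4p)$ tends to a finite limit larger than $1$.
\item There are absolute constants $c,C>0$ such that, in the product model with $\xi$ uniform, $\theta\geq C$ and $d\leq n/C$ imply $\KL(Y\,\|\,\tilde Y)\geq c\,nd$.
\end{enumerate}
\end{proposition}

For $d=1$, the worst-case relative entropy in Theorem~\ref{thm:gram} therefore jumps from $\cO(1/n)$ to at least $cn$ at $\theta=1$. The threshold of Theorem~\ref{thm:data} is exact up to the replacement of $p$ by $p-n$. The second part shows that, without noise, not even a bound $o(n^2)$ holds for all GAN-data.

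\section{Application to Learning from the Gram Matrix}\label{sec:appli}

We first give a precise meaning to the sufficiency of the first two moments.

\begin{corollary}[Arbitrary algorithms]\label{cor:algo}
Under Assumption~\ref{ass}, let $\varepsilon$ be the right side of~\eqref{eq:kl}. For every randomized algorithm $\mathcal A$ and every set $E$ of outputs,
\[
\TV\big(\mathcal A(G),\mathcal A(\tilde G)\big)\leq\sqrt{\varepsilon/2},\qquad
\Prob(\mathcal A(G)\in E)\leq\frac{\varepsilon+\log2}{-\log\Prob(\mathcal A(\tilde G)\in E)} .
\]
If the generators depend on a random parameter $\Theta$ which does not affect $L,d,m_i,\Sigma_i$, then the mutual information satisfies $I(\Theta;G)\leq\varepsilon$.
\end{corollary}
\begin{proof}
Use data processing, Pinsker's inequality, and the bound
\begin{equation}\label{eq:event}
\KL(\mu\,\|\,\nu)\geq\mu(E)\log(1/\nu(E))-\log2 .
\end{equation}
The mutual information is at most the mean relative entropy of the law of $G$ given $\Theta$ with respect to any fixed law. We take that of $\tilde G$.
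\end{proof}

Thus $G$ holds $\cO(1)$ nats per sample about everything beyond means and covariances. When $d$ and $\kappa$ are $o(n)$, any guarantee which fails with probability $e^{-cn}$ for the Gaussian mixture holds with high probability for the GAN-data. Among the algorithms covered is gradient descent on a fully connected network whose first layer $W_1$ has an i.i.d.\ centered Gaussian initialization, for any width, depth and training time. Indeed, the initial law of $W_1X$ depends only on $G$, and each gradient step adds to $W_1X$ a matrix of back-propagated errors times $G$. Test points are counted among the $n$ columns.

Next, for a function $f$, let $K_f$ have entries $f(x_i\tp x_j/\sqrt p)/\sqrt p$ off the diagonal and zero on it, and define $\tilde K_f$ from $\tilde X$. In this scaling~\cite{CS13} the kernel cannot be linearized.

\begin{corollary}[Kernel matrices]
Under Assumption~\ref{ass}, let $L,\sigma,k$ be fixed, and let $p/n$ and $\max_i\|m_i\|$ be bounded. In the coupling of Theorem~\ref{thm:data},
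\[
\E\sup_{f\ 1\text{-Lipschitz}}\|K_f-\tilde K_f\|_F\leq\E\|G-\tilde G\|_F=\cO(1).
\]
The same bound holds for the Euclidean distance between the vectors of ordered eigenvalues.
\end{corollary}
\begin{proof}
The first inequality holds entry by entry. Next, $p\|G-\tilde G\|_F\leq(\|X\|+\|\tilde X\|)\|X-O\tilde X\|_F$. For unit vectors $a,b$, the variable $a\tp(X-\E X)b$ is sub-Gaussian with parameter $L^2+\sigma^2$. A net argument~\cite[Section 4.4]{Ver18} then gives $\E\|X\|^2=\cO(p)$, and likewise for $\tilde X$. Conclude with~\eqref{eq:coupling} and the Hoffman--Wielandt inequality.
\end{proof}

Finally, consider the estimation of $U\tp U$ from $U\tp U+\lambda^{-1/2}W$. Let $\mathrm{mmse}(\lambda)$ be the smallest possible mean square error in the norm $|\cdot|$. Let $\mathrm{mse}(\lambda)$ be the error, on the true data, of the posterior mean computed as if the data were Gaussian.

\begin{corollary}[Extensive-rank denoising]
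Under the hypotheses of Theorem~\ref{thm:gram},
\[
|I(U;Y)-I(\tilde U;\tilde Y)|\leq C\theta d\sqrt n,\qquad
\int_0^{1/s^2}\big(\mathrm{mse}(\lambda)-\mathrm{mmse}(\lambda)\big)\,d\lambda\leq C\,\frac{\theta^2d^2}{n}.
\]
\end{corollary}
\begin{proof}
The first difference is that of the differential entropies of $Y$ and $\tilde Y$. By the HWI inequality~\cite{OV00}, it is at most $\Wass(Y,\tilde Y)$ times the square root of the larger Fisher information. Both Fisher informations are at most that of $sW$, which is $n(n+1)/2s^2$. The integral equals $2\KL(Y\,\|\,\tilde Y)$ by Verd\'u's formula~\cite{Ver10}.
\end{proof}

When $d$ and $s^2$ are of order $n$, the natural scale of both quantities is $n^2$, while our bounds are $\cO(n^{3/2})$ and $\cO(n)$. If all the $\Sigma_i$ are equal, the law of $\tilde U\tp\tilde U$ is orthogonally invariant, and the Gaussian posterior mean only modifies the eigenvalues of the observation. Such an estimator is therefore asymptotically Bayes optimal, on average over $\lambda$. For $\theta<1$ this proves the universality predicted in~\cite{BCKO25}, for priors which are Lipschitz images of Gaussians, and without independence of the coordinates. Discrete priors are not covered.

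\section{Conclusion}\label{sec:concl}
Below a threshold of BBP type, the resemblance between GAN-data and Gaussian mixtures extends from the spectrum to the entire law of the Gram matrix, at an optimal rate. Above the threshold it can fail. We have not determined whether the noise can be dropped when the covariances are well conditioned and $n/p$ is small, whether $p-n$ can be replaced by $p$ in Assumption~\ref{ass}, or whether the results extend to concentrated vectors which are not Lipschitz images of Gaussians.

\appendix
\section{Proof of Theorems~\ref{thm:data} and~\ref{thm:gram}}\label{app:main}

\subsection{Setting of the proof}
Until the final proof of this appendix, the $u_i=\varphi_i(z_i)$ are centered. Let $\tau_i$ be their Stein kernels, and write $\tilde u_i=\Sigma_i^{1/2}\tilde z_i$ with new independent standard Gaussian vectors $\tilde z_i$. For $t\in[0,1]$ set
\[
v_i=\sqrt t\,u_i+\sqrt{1-t}\,\tilde u_i,\qquad T_i=t\tau_i+(1-t)\Sigma_i,\qquad B_i=\tau_i-\Sigma_i ,
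\]
and $V_t=[v_1,\ldots,v_n]$. The objects with index $i$ are functions of $y_i=(z_i,\tilde z_i)$. Each $v_i$ is a centered $(L,d)$-GAN-vector with covariance $\Sigma_i$. With $J_i$ its Jacobian in $y_i$, we have
\begin{equation}\label{eq:steinT}
\|J_i\|\leq L,\quad\|T_i\|\leq L^2,\quad\|B_i\|\leq2L^2,\quad\E[v_ih(v_i)]=\E[T_i\nabla h(v_i)] .
\end{equation}

On functions $F$ of a symmetric $n\times n$ matrix $\Omega$, with coordinates $(\Omega_{ab})_{a\leq b}$, let $D_{ab}=D_{ba}=(1+\delta_{ab})\,\partial/\partial\Omega_{ab}$. Then
\begin{equation}\label{eq:chain}
\nabla_{v_a}F(V\tp V)=\sum_{b=1}^nv_b\,(D_{ab}F)(V\tp V).
\end{equation}
For a multigraph $\gamma$ on $[n]$, with loops allowed, let $D^\gamma$ be the product of the $D_{ab}$ over its edges. Let $|\gamma|$ be its number of edges, $\ell(\gamma)$ its number of loops, and $\gamma!$ the product of the factorials of its edge multiplicities. Define
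\begin{equation}\label{eq:Sr}
S_r(\Omega)=\frac1{2^rr!}\sum_{a_1,b_1,\ldots,a_r,b_r}\big(D_{a_1b_1}\cdots D_{a_rb_r}F(\Omega)\big)^2=\sum_{|\gamma|=r}\frac{(D^\gamma F(\Omega))^2}{\gamma!\,2^{\ell(\gamma)}} .
\end{equation}
Finally, put $R=\lfloor\sqrt n\rfloor+2$. Then $R\geq3$, $R^2\geq n$ and $2R-2\leq4\sqrt n$.

\subsection{Basic tools}

\begin{lemma}\label{lem:transport}
Let $(\nu_t)_{t\in[0,1]}$ be a weakly continuous family of laws with finite second moments on a Euclidean space.
\begin{enumerate}
\item Suppose that for every $\Phi\in C_c^\infty$ the map $t\mapsto\int\Phi\,d\nu_t$ is $C^1$ on $(0,1)$, with derivative at most $M(\int\|\nabla\Phi\|^2d\nu_t)^{1/2}$ in absolute value. Then $\Wass(\nu_0,\nu_1)\leq M$.
\item If $\mathcal N_a=\mathcal N(0,aI)$, then $\KL(\nu_0*\mathcal N_a\,\|\,\nu_1*\mathcal N_a)\leq\Wass^2(\nu_0,\nu_1)/2a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both facts are standard. In the first, let $\Phi(t,x)$ be a finite sum of products of test functions of $t\in(0,1)$ and of $x$. The hypothesis gives $|\iint\partial_t\Phi\,d\nu_t\,dt|\leq M\|\nabla_x\Phi\|_{L^2(d\nu_tdt)}$. By the Riesz theorem, $(\nu_t)$ solves the continuity equation for a velocity field of norm at most $M$ in $L^2(d\nu_tdt)$. By~\cite[Theorem 8.3.1]{AGS08}, the $\Wass$-length of the curve is at most this norm. The second fact follows by applying the joint convexity of $\KL$ to an optimal coupling.
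\end{proof}

The next lemma shows that the two kinds of noise smooth in the same way. Inequality~\eqref{eq:fischer} in its proof is an elementary substitute for the exact norm formulas of~\cite{FK90}.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item Let $\Phi$ be a smooth function on symmetric matrices, bounded together with its derivatives, and let $F(\Omega)=\E\Phi(\Omega+sW)$. Then
\[
\sum_{r=1}^Rs^{2r}S_r(\Omega)\leq s^2\,\E|\nabla\Phi(\Omega+sW)|^2 .
\]
\item Let $s^2=\sigma^4(p-n-4\sqrt n)>0$, and let $\Phi\in C_c^\infty(\R^{p\times n})$ satisfy $\Phi(OV)=\Phi(V)$ for all orthogonal $O$. There is a smooth $F$ such that, for all $V\in\R^{p\times n}$, we have $\E\Phi(V+\sigma N)=F(V\tp V)$ and
\[
\sum_{r=1}^Rs^{2r}S_r(V\tp V)\leq\sigma^2\,\E\|\nabla\Phi(V+\sigma N)\|_F^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be standard Gaussian in a Euclidean space and $f(x)=\E\Phi(x+\sigma g)$. Parseval's identity for Hermite polynomials reads, in any orthonormal coordinates,
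\begin{equation}\label{eq:parseval}
\sigma^2\,\E\|\nabla\Phi(x+\sigma g)\|^2=\sum_{\beta}|\beta|\,\sigma^{2|\beta|}\frac{(\partial^\beta f(x))^2}{\beta!}.
\end{equation}
The matrix $W$ is standard Gaussian for $|\cdot|$, and the partial derivatives in orthonormal coordinates are $D_{ab}$ for $a<b$ and $D_{aa}/\sqrt2$. This gives the first claim.

For the second, $f(V)=\E\Phi(V+\sigma N)$ is smooth and invariant. The invariant polynomials are generated by the entries of $V\tp V$. By Schwarz's theorem~\cite{Sch75}, a smooth invariant of a compact linear group is a smooth function of the generating polynomials. This provides $F$.

Fix $V$, and put $\Omega=V\tp V$ and $q=p-n$. Choose $E\in\R^{p\times q}$ with $E\tp E=I_q$ and $E\tp V=0$. Then $f(V+EH)=F(\Omega+H\tp H)$ for $H\in\R^{q\times n}$.

Give polynomials in $H$ the Fischer inner product, in which the monomials $H^\beta$ are orthogonal with squared norms $\beta!$. Multiplication by $H_{\alpha a}$ has adjoint $\partial_{\alpha a}$. A homogeneous $h$ of degree $j$ satisfies $\sum_{\alpha,a}\|\partial_{\alpha a}h\|^2=j\|h\|^2$. For a polynomial $Q$ on symmetric matrices write $\hat Q(H)=Q(H\tp H)$, and let $Q_r$ be the homogeneous Taylor term of degree $r$ of $F$ at $\Omega$. Keeping in~\eqref{eq:parseval} only the derivatives in the directions $EH$, we get
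\begin{equation}\label{eq:restrict}
\sum_{r\geq1}\sigma^{4r}\|\hat Q_r\|^2\leq\sigma^2\,\E\|\nabla\Phi(V+\sigma N)\|_F^2 .
\end{equation}

Let $Q$ be homogeneous of degree $j$, with $1\leq j\leq R$, and put $h_{ab}=\widehat{D_{ab}Q}$. By~\eqref{eq:chain}, $\partial_{\alpha a}\hat Q=\sum_bH_{\alpha b}h_{ab}$. Using $\partial_{\alpha b}H_{\alpha c}=\delta_{bc}+H_{\alpha c}\partial_{\alpha b}$ and then the Cauchy--Schwarz inequality, we obtain
\begin{align}
2j\|\hat Q\|^2&=\sum_{\alpha,a,b,c}\langle H_{\alpha b}h_{ab},H_{\alpha c}h_{ac}\rangle
=q\sum_{a,b}\|h_{ab}\|^2+\sum_{\alpha,a,b,c}\langle\partial_{\alpha c}h_{ab},\partial_{\alpha b}h_{ac}\rangle\notag\\
&\geq\big(q-(2j-2)\big)\sum_{a,b}\|h_{ab}\|^2\geq(q-4\sqrt n)\sum_{a,b}\|\widehat{D_{ab}Q}\|^2.\label{eq:fischer}
\end{align}
Iteration gives $\|\hat Q_r\|^2\geq(q-4\sqrt n)^rS_r(\Omega)$ for $r\leq R$. Insert this in~\eqref{eq:restrict}.
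\end{proof}

\subsection{Main body of the proof}

\begin{proposition}\label{prop:main}
Let $\theta=nL^4/s^2\leq\theta_0<1$. Let $F$ be smooth and, together with its derivatives of order at most $R$, bounded on positive semidefinite matrices. Then, for $0<t<1$,
\[
\Big|\frac{d}{dt}\E F(V_t\tp V_t)\Big|^2\leq C(\theta_0)\,\frac{\theta^2d^2}{n}\,\sum_{r=1}^Rs^{2r}\,\E S_r(V_t\tp V_t).
\]
If $F$ does not depend on the diagonal entries, $\theta^2$ can be replaced by $\theta^3$.
\end{proposition}
\begin{proof}
All derivatives of $F$ are evaluated at $V_t\tp V_t$, and $C$ denotes absolute constants. A \textit{walk} of length $r$ is a sequence $\omega=(a_0,\ldots,a_r)$ in $[n]$. We put $D_\omega=D_{a_0a_1}\cdots D_{a_{r-1}a_r}$ and define the weights
\[
c_{(a,a)}=\tr B_a,\qquad c_\omega=v_{a_0}\tp B_{a_1}T_{a_2}\cdots T_{a_{r-1}}v_{a_r}\quad(r\geq2).
\]
The Stein identities of $u_a$ and $\tilde u_a$, followed by~\eqref{eq:chain}, give
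\begin{align}
2\frac d{dt}\E F&=\sum_a\E\tr\big(B_a\nabla^2_{v_a}F(V_t\tp V_t)\big)\notag\\
&=\sum_a\E[c_{(a,a)}D_{aa}F]+\sum_{\omega\in[n]^3}\E[c_\omega D_\omega F].\label{eq:start}
\end{align}
We expand this sum by exact identities. A term which contains $R$ derivatives of $F$ is never expanded further.

\medskip\noindent\textit{Step 1: the first walk.}
Suppose that $\omega$ has length $2\leq r<R$ and distinct vertices. Then $c_\omega=w\tp v_{a_r}$ with $w$ independent of $y_{a_r}$. Conditioning on the other samples and using~\eqref{eq:steinT} and~\eqref{eq:chain}, we get
\begin{equation}\label{eq:extend}
\E[c_\omega D_\omega F]=\sum_{b=1}^n\E[c_{(\omega,b)}D_{(\omega,b)}F].
\end{equation}
We repeat this as long as possible. The walks which remain are the walks $(a,a)$, the triples with a repeated vertex, the walks of length $3\leq r\leq R$ whose first repetition occurs at the last vertex, and the walks of length $R$ without repetition.

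We claim that each of them, except $(a,a,a)$, satisfies
\begin{equation}\label{eq:weight1}
\E c_\omega=0,\qquad\E c_\omega^2\leq CL^{4r}d .
\end{equation}
For $r=1$ this is~\eqref{eq:var}. For $r\geq2$ let $M=B_{a_1}T_{a_2}\cdots T_{a_{r-1}}$, so that $\|M\|\leq2L^{2r-2}$. There are two cases.

$\bullet$ One endpoint occurs only once in $\omega$. Its vector is centered, has covariance at most $L^2I_p$, and is independent of the other factors. Hence $\E c_\omega=0$ and $\E c_\omega^2\leq L^2\cdot4L^{4r-4}\cdot L^2d$.

$\bullet$ We have $a_r=a_0$, and $a_0,\ldots,a_{r-1}$ are distinct. Given $M$, the variance of $c_\omega$ is at most $16L^{4r}d$ by~\eqref{eq:var}. Its conditional mean is $\tr(B_{a_1}A)$ with $A=T_{a_2}\cdots T_{a_{r-1}}\Sigma_{a_0}$. The matrix $A$ is independent of $B_{a_1}$ and $\|A\|\leq L^{2r-2}$. By~\eqref{eq:var} again, this trace is centered with second moment at most $18L^{4r}d$.

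This proves~\eqref{eq:weight1}. For the exceptional walk, \eqref{eq:var} gives
\begin{equation}\label{eq:exception}
\E c_{(a,a,a)}^2\leq4L^4\,\E\|v_a\|^4\leq20L^8d^2 .
\end{equation}

\medskip\noindent\textit{Step 2: the second walk.}
Let $\omega$ be a remaining walk of length $r_1<R$, other than $(a,a,a)$. Its weight is centered, so Proposition~\ref{prop:ibp} applies to it as a function of $(y_1,\ldots,y_n)$. Write $\zeta[c_\omega]=(\zeta_b)_{b\in[n]}$. This vector depends only on the $y_a$ with $a\in\omega$, and $\zeta_b=0$ for $b\notin\omega$. By~\eqref{eq:chain},
\[
\E[c_\omega D_\omega F]=\sum_{b_0\in\omega}\sum_{b_1=1}^n\E\big[(J_{b_0}\zeta_{b_0})\tp v_{b_1}\,D_\omega D_{b_0b_1}F\big].
\]
For a walk $\omega'=(b_0,\ldots,b_{r_2})$ with $b_0\in\omega$ and $r_2\geq1$, define
\[
c_{\omega,\omega'}=(J_{b_0}\zeta_{b_0})\tp T_{b_1}\cdots T_{b_{r_2-1}}v_{b_{r_2}} .
\]
Suppose that $r_1+r_2<R$ and that $b_{r_2}$ occurs neither in $\omega$ nor earlier in $\omega'$. The factor in front of $v_{b_{r_2}}$ is then independent of $y_{b_{r_2}}$, so $\omega'$ can be extended by one step exactly as in~\eqref{eq:extend}. We repeat this as long as possible. At every stage $|c_{\omega,\omega'}|\leq L^{2r_2-1}\|\zeta[c_\omega]\|\,\|v_{b_{r_2}}\|$. By~\eqref{eq:joint} and~\eqref{eq:weight1},
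\begin{equation}\label{eq:weight2}
\E c_{\omega,\omega'}^2\leq CL^{4(r_1+r_2)}d^2 .
\end{equation}

Call a \textit{diagram} any pair $\pi=(\omega,\omega')$ which is left at the end. The walk $\omega'$ is absent if $\omega=(a,a,a)$ or if $\omega$ has length $R$. Let $c_\pi$ be the weight of $\pi$, let $\gamma(\pi)$ be the multigraph formed by its steps, and let $\mathcal D_r$ be the set of diagrams with $r$ steps. By \eqref{eq:start}--\eqref{eq:weight2} and $d\geq1$,
\begin{equation}\label{eq:expansion}
2\frac d{dt}\E F=\sum_{r=2}^R\sum_{\pi\in\mathcal D_r}\E[c_\pi D^{\gamma(\pi)}F],\qquad\E c_\pi^2\leq CL^{4r}d^2 .
\end{equation}

\medskip\noindent\textit{Step 3: counting.}
Up to a relabeling of its vertices, a diagram in $\mathcal D_r$ is determined by the length of $\omega$, the repetition in $\omega$, the start of $\omega'$ and the end of $\omega'$. This gives at most $Cr^4$ shapes.

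If $r<R$, a diagram has exactly $r-1$ vertices. This is clear for $(a,a,a)$. Otherwise $\omega$ has $r_1$ vertices and $\omega'$ adds $r_2-1$ new ones. If $r=R$ there are at most $R+1$ vertices, and $n^{R+1}\leq R^4n^{R-1}$. In all cases,
\begin{equation}\label{eq:count}
|\mathcal D_r|\leq Cr^8n^{r-1}.
\end{equation}

The interior positions of the two walks carry pairwise distinct vertices, and there are at most four end positions. So all degrees in $\gamma(\pi)$ are at most $6$. A vertex which occupies no end position is visited once and has degree $2$. Every loop or repeated edge touches a vertex which occupies an end position, whence $\gamma(\pi)!\,2^{\ell(\gamma(\pi))}\leq C$.

To recover $\pi$ from $\gamma(\pi)$, first choose the length of $\omega$ and the starting vertices, in at most $Cr^3$ ways. A step from an interior position at a vertex of degree $2$ is forced. There are at most six other steps, each with at most six choices. So at most $Cr^3$ diagrams share a multigraph, and~\eqref{eq:Sr} gives
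\begin{equation}\label{eq:mult}
\sum_{\pi\in\mathcal D_r}(D^{\gamma(\pi)}F)^2\leq Cr^3S_r .
\end{equation}

\medskip\noindent\textit{Step 4: summation.}
Apply the Cauchy--Schwarz inequality to~\eqref{eq:expansion}, and use~\eqref{eq:count} and~\eqref{eq:mult}:
\begin{align*}
\Big|\frac d{dt}\E F\Big|^2&\leq C\Big(\sum_{r=2}^Rr^3s^{-2r}\sum_{\pi\in\mathcal D_r}\E c_\pi^2\Big)\sum_{r=2}^Rs^{2r}\E S_r\\
&\leq C\,\frac{d^2}n\Big(\sum_{r\geq2}r^{11}\theta^r\Big)\sum_{r=2}^Rs^{2r}\E S_r .
\end{align*}
The series in $\theta$ is at most $C(\theta_0)\theta^2$. Since $R\geq3$, diagrams in $\mathcal D_2$ have one vertex and consist of loops. They do not contribute if $F$ ignores the diagonal, and the series then starts at $r=3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Let $\nu_t$ be the law of $V_t\tp V_t+sW$. Proposition~\ref{prop:main} and Lemma~\ref{lem:smooth}(1) give the hypothesis of Lemma~\ref{lem:transport}(1) with $M^2=Cs^2\theta^2d^2/n$. This bounds $\Wass(Y,\tilde Y)$. Test functions of the off-diagonal entries give the bound on $\Wass(Y^\circ,\tilde Y^\circ)$.

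For the relative entropies, apply these bounds with noise variance $\sqrt{\theta_0}\,s^2$. The corresponding parameter is $\theta/\sqrt{\theta_0}\leq\sqrt{\theta_0}<1$. Then add the remaining variance $(1-\sqrt{\theta_0})s^2$ by Lemma~\ref{lem:transport}(2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Suppose first that $\Pi=0$. Let $O_1$ be an independent Haar orthogonal matrix, and let $\nu_t$ be the law of $O_1(V_t+\sigma N)$. Averaging a test function over the orthogonal group does not change its integral against $\nu_t$ and, by Jensen's inequality, does not increase the $L^2(\nu_t)$ norm of its gradient. It therefore suffices to check the hypothesis of Lemma~\ref{lem:transport}(1) for invariant $\Phi$. For these, Lemma~\ref{lem:smooth}(2) provides $F$ and shows that its derivatives of order at most $R$ are bounded on the positive semidefinite cone. Together with Proposition~\ref{prop:main}, it gives
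\begin{equation}\label{eq:centered}
\Wass^2(\nu_0,\nu_1)\leq C\sigma^2\theta^2d^2/n .
\end{equation}

In general, let $\Pi^\perp=I_p-\Pi$. The $\Pi^\perp u_i$ are centered $(L,d)$-GAN-vectors in the space $\ker\Pi$ of dimension $p-k$. Let $O_1$ and $O_2$ be Haar in the orthogonal group of $\ker\Pi$, extended by the identity, with $O_1$ independent of $(U,N)$ and $O_2$ independent of $(\tilde U,\tilde N)$. By~\eqref{eq:centered}, we can couple $O_1\Pi^\perp X$ and $O_2\Pi^\perp\tilde X$ at cost $C\sigma^2\theta^2d^2/n$. Extend the coupling by drawing $(O_1,U,\Pi^\perp N)$ from its conditional law given $O_1\Pi^\perp X$, and likewise on the other side. Take $\Pi N=\Pi\tilde N$ independent of all these variables. Since $U$ and $\tilde U$ have the same mean, $\E\|\Pi(U-\tilde U)\|_F^2\leq4\kappa$. Therefore
\begin{equation}\label{eq:final}
\E\|O_1X-O_2\tilde X\|_F^2\leq C\sigma^2\theta^2d^2/n+4\kappa ,
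\end{equation}
which is~\eqref{eq:coupling} with $O=O_1\tp O_2$.

Finally, apply~\eqref{eq:final} with noise variance $\theta_0^{1/4}\sigma^2$, for which the parameter of Assumption~\ref{ass} is $\theta/\sqrt{\theta_0}\leq\sqrt{\theta_0}$. Isotropic Gaussian noise is rotation invariant, so the remaining variance $(1-\theta_0^{1/4})\sigma^2$ may be added after the rotations. Lemma~\ref{lem:transport}(2) then bounds both relative entropies between $O_1X$ and $O_2\tilde X$ by the right side of~\eqref{eq:kl}. Since $G$ and $\tilde G$ are the same function of these two matrices, \eqref{eq:kl} follows by data processing.
\end{proof}

\section{Proof of Proposition~\ref{prop:rates}}
\begin{proof}
1. Let $Z_j=(\|x_j\|^2-d-\sigma^2p)/\sqrt p$, and define $\tilde Z_j$ likewise. Each is $p^{-1/2}$ times a sum of $p$ independent centered terms with bounded third moments. Only $d$ terms differ in law between the two models, and their variances differ by $\E\xi^4-3$. A Taylor expansion gives $|\E e^{i\tilde Z_j}|\geq c$ and
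\[
\E e^{iZ_j}=\E e^{i\tilde Z_j}\,\exp\Big(-\frac{d(\E\xi^4-3)}{2p}+\cO(dp^{-3/2})\Big).
\]
Hence $|\E e^{iZ_j}-\E e^{i\tilde Z_j}|\geq cd/p$. By Pinsker's inequality, $\KL(Z_j\,\|\,\tilde Z_j)\geq cd^2/p^2$. The $Z_j$ are independent functions of $G$, so these relative entropies add. Chebyshev's inequality for $\sum_je^{iZ_j}$ gives the claim on total variation. Finally,
\[
|e^{iZ_j}-e^{i\tilde Z_j}|\leq\|x_j-O\tilde x_j\|\,(\|x_j\|+\|\tilde x_j\|)/\sqrt p,
\]
and the Cauchy--Schwarz inequality gives $\E\|x_j-O\tilde x_j\|^2\geq cd^2/p^2$.

2. Similarly,
\[
\E e^{iY_{12}/\sqrt p}=\exp\Big(-\frac{\sigma^2}2-\frac d{2p}-i\,\frac{d(\E\xi^3)^2}{6p^{3/2}}+\cO(dp^{-2})\Big),
\]
whereas $\tilde Y_{12}$ is symmetric. The means of $\Psi=\sum_{a<b}\sin(Y_{ab}/\sqrt p)$ in the two models thus differ by at least $cn^2dp^{-3/2}$. As $\Psi$ is $n/\sqrt p$-Lipschitz, $\Wass(Y^\circ,\tilde Y^\circ)\geq cnd/p$. The Poincar\'e inequality gives $\Var\Psi\leq n^2(\sigma^2+L^2\E\|U\|^2/p)=\cO(n^2)$, and likewise in the Gaussian model. Chebyshev's inequality concludes the proof.
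\end{proof}

\section{Proof of Proposition~\ref{prop:threshold}}
\begin{proof}
1. Let $\eta$ be $L$ times a standard Gaussian variable clipped to a symmetric interval. Choose the interval so large that the assumed inequality still holds with $L^2$ replaced by $v=\E\eta^2$. Take $u_j=\eta_je_1$ with independent copies $\eta_j$, and let $\boldsymbol\eta=(\eta_j)_{j\in[n]}$.

Let $w$ be the top unit eigenvector of $Y$, or of $G$. Above the threshold, $|w\tp\boldsymbol\eta|/\|\boldsymbol\eta\|$ converges in probability to some $\rho>0$, by~\cite[Section 3.1]{BGN11} for $Y$ and~\cite[Section 3.1]{BGN12} for $G$. Given $\boldsymbol\eta$, the law of the matrix is invariant under conjugation by the orthogonal maps which fix $\boldsymbol\eta$. So the component of $w$ orthogonal to $\boldsymbol\eta$ has a uniform direction. Up to sign and an error of norm $o(1)$ in probability, we may therefore write
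\[
w=\rho\,\boldsymbol\eta/\sqrt{nv}+\sqrt{1-\rho^2}\,g/\sqrt n
\]
with $g$ standard Gaussian and independent of $\boldsymbol\eta$. For $a>0$, the function $\Psi(w)=n^{-1}\sum_j\cos(a\sqrt n\,w_j)$ is $a$-Lipschitz, and it converges in probability to $e^{-a^2(1-\rho^2)/2}\,\E\cos(a\rho\eta/\sqrt v)$. Since $\eta$ is symmetric and not Gaussian, this limit differs from $e^{-a^2/2}$ for some $a$.

In the Gaussian model $w$ is uniform on the sphere, so a fixed deviation of $\Psi(w)$ from $e^{-a^2/2}$ has probability at most $e^{-cn}$. This gives the claim on total variation, and~\eqref{eq:event} gives the claim on relative entropy.

2. Here $\xi$ is uniform on $[-\sqrt3,\sqrt3]$, $L^2=6/\pi$ and $\E|\xi|>0.86$. We view $U$ and $\tilde U$ as $d\times n$ matrices. Let $\|\cdot\|_1$ be the sum of the absolute values of the entries, and let $\|\cdot\|_\sharp$ be the Euclidean norm of the $2d$ largest singular values. For large $n$ we have $\E\|W\|_\sharp\leq3\sqrt{2nd}$. By concentration, $\|W\|_\sharp\leq6\sqrt{nd}$ outside an event of probability $e^{-cnd}$. Define
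\[
\mathcal E=\big\{A:\ \|A-V\tp V\|_\sharp\leq6s\sqrt{nd}\ \text{ for some }V\in\R^{d\times n}\text{ with }\|V\|_1\geq0.85\,nd\big\}.
\]
Taking $V=U$ shows that $\Prob(Y\in\mathcal E)\to1$.

Suppose that $\tilde Y\in\mathcal E$, with witness $V$, and that $\|W\|_\sharp\leq6\sqrt{nd}$. The matrix $V\tp V-\tilde U\tp\tilde U$ has rank at most $2d$, so its trace norm is at most $12s\sqrt{nd}\sqrt{2d}\leq17L^2nd/\sqrt\theta$. The Powers--St{\o}rmer inequality~\cite{PS70} bounds $\|(V\tp V)^{1/2}-(\tilde U\tp\tilde U)^{1/2}\|_F^2$ by this trace norm. By polar decomposition, there is a $d\times d$ matrix $Q$ with $\|Q\|\leq1$ and $\|V-Q\tilde U\|_F^2\leq17L^2nd/\sqrt\theta$. If $\theta\geq C$ with $C$ large, it follows that
\[
\Lambda:=\sup_{\|Q\|\leq1}\|Q\tilde U\|_1\geq0.84\,nd .
\]
On the other hand, symmetrization and contraction give
\[
\E\Lambda\leq d\;\E\sup_{\|a\|\leq1}\sum_{j=1}^n|a\tp\tilde u_j|\leq d\big(n\sqrt{2/\pi}+4\sqrt{nd}\big)\leq0.82\,nd
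\]
when $d\leq n/C$ with $C$ large. Since $\Lambda$ is a $\sqrt{nd}$-Lipschitz function of the standard Gaussian matrix $\tilde U$, we obtain $\Prob(\tilde Y\in\mathcal E)\leq2e^{-cnd}$. We conclude with~\eqref{eq:event}.
\end{proof}

\end{document}
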